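# Posterior Sampling for Reinforcement Learning Is Incentive-Compatible after a Polynomial Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a reinforcement learning algorithm whose episodes are carried out by self-interested users. The algorithm recommends a policy, and each user follows it only as long as this is in her interest. Prior work on this problem uses a purpose-built algorithm, takes exponentially many episodes, and assumes that users cannot change their minds during an episode. We prove that the standard posterior sampling algorithm (PSRL) is exactly Bayesian incentive-compatible once each state-action pair has been sampled polynomially many times, even if users may deviate mid-episode. The result allows log-concave priors on rewards and arbitrarily correlated priors on transitions. With $S$ states per stage, $A$ actions and $H$ stages, Beta-Dirichlet priors need only $\tilde O(S^2A^2\,\mathrm{poly}(H))$ samples per pair. The quadratic dependence is optimal within a natural class containing these priors. Without log-concavity, exponentially many samples can be necessary, even with two stages, known transitions and independent priors. We also give an incentive-compatible algorithm for collecting the initial samples.

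## 1 Introduction

We study *incentivized reinforcement learning*. A platform serves a sequence of users (*agents*), each of whom spends one episode in the same unknown Markov decision process (MDP). For example, each agent drives a route or undergoes a multi-step treatment. The platform sees all past episodes and would like to explore. An agent sees only her own recommendation and cares only about her own reward. Recommendations must therefore be *Bayesian incentive-compatible* (BIC): given the recommendation, no deviation has a higher expected reward.

For bandits, a standard algorithm meets this requirement. Thompson Sampling is BIC after a polynomial warm start for independent arms (Sellke and Slivkins, 2021), combinatorial semi-bandits (Hu et al., 2022), and linear bandits with well-separated actions and suitable priors (Sellke, 2023).

Much less is known for MDPs. Simchowitz and Slivkins (2024) introduced the problem and designed an algorithm that explores the MDP in a number of episodes exponential in $SAH$. They caution that standard RL algorithms should not be expected to be BIC. They also point out that an agent may wish to revise her policy mid-episode, which their model does not allow. This leaves two questions. Does a polynomial amount of data make a standard RL algorithm BIC? And can one incentivize agents who keep learning during their own episode?

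The bandit arguments do not answer these questions, for three reasons. First, two policies may differ only in a state that is very rarely reached, so policies are not well separated. Second, the probability of reaching such a state cannot be estimated to within a constant factor from few samples. Third, the event that a policy is optimal is not monotone in the mean rewards. This rules out the Harris inequality, on which the results for independent priors rest.

**Our contributions.** We answer both questions affirmatively. We prove that posterior sampling for RL (PSRL) is BIC after a polynomial warm start, against all deviations that depend on the states and rewards seen during the episode (Theorem 3.1). The reward prior can be any log-concave distribution that satisfies a mild margin condition. The transition prior can be arbitrary, and it enters the bound only through a logarithm.

Next, we determine how the warm start depends on $S$ and $A$. For a class of *regular* priors, which includes Beta-Dirichlet priors, the dependence is quadratic up to a logarithmic factor (Theorems 3.2 and 3.5(a)).

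We also show that log-concavity cannot be dropped. Without it, the warm start may have to be exponential in $SA$, even for independent priors (Theorem 3.5(b)). This separates MDPs from semi-bandits, where independence suffices.

Finally, we give a BIC algorithm that collects the initial samples from agents who may deviate mid-episode (Theorem 4.1). Followed by PSRL, it has the $\tilde O(\sqrt T)$ Bayesian regret of PSRL plus a constant determined by the prior.

**Discussion.** Our polynomial bounds concern the number of initial samples, which may come from a simulator or from paid users. When the samples are collected by the algorithm of Theorem 4.1, we prove only that the number of episodes is finite and independent of $T$. We assume throughout that rewards and transitions are independent of each other under the prior. We have not optimized the dependence on $H$.

**Related work.** Incentivized exploration originates in Kremer et al. (2014) and Che and Hörner (2018). Mansour et al. (2020) developed the technique of hiding rare exploration among exploitation, which Simchowitz and Slivkins (2024) extended to MDPs. Section 4 adapts their approach.

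For posterior sampling, we follow the general plan of Sellke and Slivkins (2021) and Hu et al. (2022): compare the margin of the recommended action with the estimation error, conditional on the recommendation. We also use the Bayesian Chernoff argument of the former paper. The idea of obtaining the margin from convex geometry is due to Sellke (2023), for uniform priors on convex bodies. Kalvit et al. (2024) give a general guarantee for linear rewards, in which the conditional margin is a parameter. None of these papers treats unknown transitions or mid-episode deviations. Other recent work studies initial exploration in linear bandits (Schiffer and Sellke, 2025) and approximate incentives without a known prior (Ramalingam et al., 2026).

PSRL is due to Strens (2000), and its Bayesian regret was bounded by Osband et al. (2013).

## 2 Problem Formulation and Preliminaries

**Episodic MDPs.** There are $H$ stages with disjoint state sets, each of size at most $S$, followed by a terminal state. Each state has between $1$ and $A$ actions. We call $z=(x,a)$ a *pair* if $a$ is an action at state $x$, and write $d\le SAH$ for the number of pairs. The initial state has a known distribution $\mu$.

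A *model* $(\theta,P)$ consists of mean rewards $\theta\in[0,1]^d$ and a distribution $P_z$ over next-stage states for each pair $z$. Playing $z$ yields a Bernoulli$(\theta_z)$ reward and, independently, a next state drawn from $P_z$. The model is drawn from a known prior under which $\theta$ and $P$ are independent.

**Strategies and policies.** A *prefix* is a sequence $\tau=(x_1,a_1,r_1,\dots,x_{h-1},a_{h-1},r_{h-1},x_h)$ with $h\le H$. A *strategy* $\sigma$ maps each prefix to an action at its last state. A *policy* is a strategy that depends only on the last state. Let $U(\sigma)$ be the expected total reward of $\sigma$ in the true model.

Write $z_k=(x_k,a_k)$. A strategy that is consistent with the actions in $\tau$ generates $\tau$ with probability $R_\tau(\theta)W_\tau(P)$, where
$$R_\tau(\theta)=\prod_{k<h}\rho_k(\theta),\qquad W_\tau(P)=\mu(x_1)\prod_{k<h}P_{z_k}(x_{k+1}).$$
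Here $\rho_k(\theta)$ equals $\theta_{z_k}$ if $r_k=1$, and $1-\theta_{z_k}$ otherwise.

**Incentive-compatibility.** In episode $t$ the algorithm recommends a strategy $\sigma_t$ and observes the resulting trajectory. The algorithm is *BIC* in this episode if
$$\mathbb E\big[(U(\sigma)-U(\sigma'))\,\mathbf 1\{\sigma_t=\sigma\}\big]\ge 0\qquad\text{for all strategies }\sigma,\sigma'.\tag{1}$$
The interpretation is that the agent knows the prior, the algorithm and $t$, and assumes that earlier agents complied. She sees the whole recommendation in advance and may abandon it at any point, based on what she has observed. Restricting $\sigma'$ to policies gives the weaker notion of Simchowitz and Slivkins (2024), which we call *Markov-BIC*. Our upper bounds establish (1), and our lower bounds refute even Markov-BIC.

**Gaps.** Let $V^\pi$ be the value function of policy $\pi$ in model $(\theta,P)$. For $z=(x,a)$ define
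$$\Delta^\pi_z(\theta,P)=V^\pi(x)-\theta_z-P_z\cdot V^\pi,\qquad m^\pi(\theta,P)=\min_{(x,a):\,a\ne\pi(x)}\Delta^\pi_{(x,a)}(\theta,P).$$
Each gap lies in $[-H,H]$ and is linear in $\theta$ for fixed $P$. By the Bellman equations, $\pi$ is optimal from every state if and only if $m^\pi\ge0$. If $m^\pi>0$, it is the only such policy.

**PSRL** draws $(\theta',P')$ from the posterior given all data so far. It then recommends a policy $\pi_t$ with $m^{\pi_t}(\theta',P')\ge0$, breaking ties arbitrarily.

**Warm starts.** A *warm start* is any procedure that samples pairs for a fixed number of steps before PSRL begins, by running episodes or by querying a simulator. Its choices may depend on earlier observations. Given the model, we view the samples of each pair as being read in order from an i.i.d. *tape* of rewards and next states.

## 3 PSRL is BIC

Our main result is that PSRL satisfies (1) once every pair has been sampled enough times. We say that the prior has a *$(\gamma,\delta)$-margin*, for $\gamma\in(0,1/2]$ and $\delta>0$, if for every policy $\pi$ and every $P$ in the support of the prior,
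$$\Pr_\theta\big[\,m^\pi(\theta,P)\ge\gamma\ \text{ and }\ \theta\in[\gamma,1-\gamma]^d\,\big]\ge\delta.\tag{2}$$
The bounds use the parameters
$$L=\ln\frac1\delta+H\ln\frac2\gamma,\qquad \kappa=\frac{4L}{\gamma},\qquad q=\min\big\{\mathbb E[W_\tau(P)]:\ \mathbb E[W_\tau(P)]>0\big\}.$$
Both $\delta$ and $q$ are typically exponentially small, so it is essential that they appear only inside logarithms. We call a distribution *log-concave* if it has a log-concave density on some affine subspace. Throughout, $C$ denotes a large enough absolute constant.

**Theorem 3.1.** *Suppose the prior on $\theta$ is log-concave and (2) holds. Suppose that, with probability at least $1-\eta$, where $\eta=qe^{-L}/(12H\kappa)$, the warm start samples each pair at least*
$$n=C\,H^4\kappa^2\,\big(L+S+\ln(d/q)\big)$$
*times. Then PSRL is BIC in every subsequent episode.*

The theorem assumes no independence across pairs, for either rewards or transitions. Under such independence, the last factor can be replaced by a logarithm. Call a prior *$B$-regular*, for $B\ge1$, if the following two conditions hold.

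- The means $\theta_z$ are independent and log-concave. For every $y$ in the support of $\theta_z$ and every integer $N\ge2$, the interval $(1-\frac1N)y+[0,\frac1N]$ has prior probability at least $N^{-B}$.
- The rows $P_z$ are independent. Each is either known or has a Dirichlet prior whose parameters sum to at most $BS$.

**Theorem 3.2.** *Suppose the prior is $B$-regular and (2) holds. Suppose the warm start almost surely samples each pair at least*
$$n=C\,B\,\big(H^4\kappa^2\ln(BdH\kappa)+SH^2\kappa\big)$$
*times. Then PSRL is BIC in every subsequent episode.*

Let us make the dependence on $S,A,H$ explicit. For Beta priors on rewards, (2) holds regardless of the transitions.

**Corollary 3.3.** *Let the $\theta_z$ have independent Beta priors with parameters in $[1,b]$, for a constant $b$.*

*(a) For an arbitrary transition prior, Theorem 3.1 applies with $n=\tilde O\big(S^2A^2H^8\,(SAH+\ln(1/q))\big)$.*

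*(b) For independent Dirichlet rows with parameters at most $b$, Theorem 3.2 applies with $n=\tilde O(S^2A^2H^8)$.*

**Remark 3.4.** If (2) holds but the reward prior is not log-concave, the same argument shows that it suffices to collect $e^{O(L)}(S+\ln(d/q))$ samples per pair almost surely.

*Proof sketch for Theorems 3.1 and 3.2 (full proofs in Appendix A).* It suffices to rule out a one-step deviation after each prefix $\tau$. The gap of this deviation is weighted by the true likelihood of $\tau$, which may differ greatly from its likelihood in the sampled model.

We therefore compare both the true and the sampled model with the *mixed model* $(\theta',P)$, which has the sampled rewards and the true transitions. The posterior factorizes, so the mixed model is distributed according to the prior. Conditional on $P$, the weight $W_\tau(P)$ is then a constant, however small.

Now let $F(u)$ be the probability that $m^\pi(\theta',P)\ge u$, suitably weighted by the reward likelihood. By Prékopa's theorem $F$ is log-concave, and by (2) it changes by only a constant factor over a window of width $1/\kappa$ around zero. So "$\pi$ is optimal with margin $1/\kappa$" is about as likely as "$\pi$ is nearly optimal". The gain from the first event outweighs the loss from the second once the estimation error is well below $1/\kappa$. ∎

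### 3.1 Lower bounds on the warm start

Is the quadratic dependence necessary, and is log-concavity? Both are, already in very simple MDPs.

**Theorem 3.5.** *There are instances with $H=2$, known transitions and independent reward priors, satisfying (2) with $\gamma=1/16$ and $L=O(SA)$, for which the following hold. The warm start consists of exactly $n$ samples of each pair.*

*(a) For all $S,A\ge2$, there is an instance with a $1$-regular prior on which the first episode of PSRL is not Markov-BIC for any $1\le n\le(SA/64)^2$.*

*(b) For even $S\ge4$, $A\ge2$ and $SA$ large enough, there is an instance on which it is not Markov-BIC for any $1\le n\le\frac1{24}(8/7)^{SA/4}$.*

On the instance in (a), Theorem 3.2 gives $n=O(S^2A^2\ln(SA))$. On the instance in (b), Remark 3.4 gives $n=e^{O(SA)}$.

*Proof sketch (full proof in Appendix B).* Consider a policy that steers away from a second-stage state $w$ at every initial state. Recommending it reveals that the best sampled reward at $w$ is nearly as low as possible. The two actions at $w$ are then almost tied in the sampled model, and a small estimation bias reverses their order. ∎

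## 4 A BIC algorithm for initial exploration

We now collect the warm start from the agents themselves. A state is *reachable* under $P$ if some policy visits it with positive probability.

**Theorem 4.1.** *Suppose the $\theta_z$ are independent, lie in $(0,1)$ almost surely, and have $0$ in their supports. Suppose every state is almost surely reachable. For every $n$ and $\eta>0$ there is a BIC algorithm that, with probability at least $1-\eta$, samples each pair at least $n$ times within $T_0$ episodes. Here $T_0$ is finite and is determined by $n$, $\eta$ and the prior.*

*Proof sketch (full proof in Appendix C).* As in Simchowitz and Slivkins (2024), we occasionally tell an agent that all explored pairs have paid nothing. We do so rarely enough that she believes it.

The new difficulty is that agents react to the rewards they see, so past trajectories would leak these rewards. We therefore reveal only which pairs have been explored and where they can lead. After enough repetitions, this information is with high probability a function of the support of $P$ alone. ∎

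**Corollary 4.2.** *Let the reward priors be as in Corollary 3.3, and take any transition prior under which every state is almost surely reachable. There is a BIC algorithm whose Bayesian regret over $T$ episodes is at most $HT_0+\tilde O(H^{5/2}S\sqrt{AT})$, where $T_0$ is determined by the prior.*

*Proof.* Run the algorithm of Theorem 4.1 with $n$ and $\eta$ from Theorem 3.1, then switch to PSRL. The two theorems give (1) in every episode. Each of the first $T_0$ episodes has regret at most $H$. For the rest, apply Theorem D.3 with the posterior at time $T_0$ as the prior. ∎

## Appendix A. BIC analysis for PSRL (proofs for Section 3)

Fix an episode $t$ after the warm start. Let $\mathcal F$ be the history before it, $(\theta,P)$ the true model, and $(\theta',P')$ the posterior sample.

### A.1 Reduction to one-step deviations

We use the performance difference identity (Kakade and Langford, 2002). Fix a model and a policy $\pi$, and run any strategy $\sigma'$. Given the prefix up to $x_h$, the quantity $V^\pi(x_h)-r_h-V^\pi(x_{h+1})$ has expectation $\Delta^\pi_{(x_h,a_h)}$. Summing over $h$ gives
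$$U(\pi)-U(\sigma')=\sum_{\tau\text{ consistent with }\sigma'}R_\tau(\theta)\,W_\tau(P)\,\Delta^\pi_{(x(\tau),\,\sigma'(\tau))}(\theta,P),$$
where $x(\tau)$ is the last state of $\tau$. Terms in which $\sigma'$ agrees with $\pi$ vanish.

So fix a policy $\pi$, a prefix $\tau$ ending in state $x$ at stage $h$, and a pair $z=(x,a)$ with $a\ne\pi(x)$. Drop $\pi$ and $\tau$ from the notation. It suffices to prove
$$\mathbb E[\,W(P)\,Y\,]\ge0,\qquad\text{where } Y=\mathbf 1\{\pi_t=\pi\}\,R(\theta)\,\Delta_z(\theta,P).\tag{A.1}$$
This is trivial if $\mathbb E[W]=0$, so assume $\mathbb E[W]\ge q$.

### A.2 The mixed model

**Lemma A.1.** *Exchanging $\theta$ and $\theta'$ preserves the joint law of $(\mathcal F,\theta,\theta',P,P')$. The same holds for exchanging $P$ and $P'$. In particular, $(\theta',P)$ is distributed according to the prior.*

*Proof.* The likelihood of a history is a product of three factors. The first accounts for the choice of pairs and does not depend on the model. The second accounts for rewards and depends only on $\theta$. The third accounts for transitions and depends only on $P$. Since $\theta$ and $P$ are independent under the prior, they are independent under the posterior. Hence, given $\mathcal F$, the variables $\theta,\theta',P,P'$ are mutually independent, $\theta'$ has the law of $\theta$, and $P'$ has the law of $P$. ∎

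Let $V^\circ$ be the value function of $\pi$ in the mixed model $(\theta',P)$. Define the estimation error
$$\xi=2H\,\max_{\text{pairs }v}\ \max\big\{|\theta_v-\theta'_v|,\ |(P'_v-P_v)\cdot V^\circ|\big\}.$$
The next claim is a form of the simulation lemma (Kearns and Singh, 2002).

**Claim A.2.** *For every pair $v$, both $\Delta_v(\theta,P)$ and $\Delta_v(\theta',P')$ are within $\xi$ of $\Delta_v(\theta',P)$.*

*Proof.* Let $(\bar\theta,\bar P)$ be either of the two models. Let $\bar V,\bar Q$ be the value and action-value functions of $\pi$ in it, and let $Q^\circ$ be the action-value function in the mixed model. Then
$$\bar Q(v)-Q^\circ(v)=\big[(\bar\theta_v-\theta'_v)+(\bar P_v-P_v)\cdot V^\circ\big]+\bar P_v\cdot(\bar V-V^\circ).$$
One of the two bracketed terms is zero, and the other is at most $\xi/(2H)$ in absolute value. Backward induction gives $|\bar Q-Q^\circ|\le\xi/2$. A gap is a difference of two action values. ∎

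For $u\in\mathbb R$ define
$$f(u)=\mathbf 1\{m(\theta',P)\ge u\}\prod_{k<h}\big(\rho_k(\theta')-u\big)_+,\qquad F_P(u)=\mathbb E[f(u)\mid P].$$
By Lemma A.1, $F_P(u)$ is the integral of $f(u)$ over $\theta'$ drawn from the reward prior. Condition (2) gives
$$F_P(\gamma/2)\ge\delta\,(\gamma/2)^H=e^{-L}.\tag{A.2}$$
Write $Y=Y^+-Y^-$ for the positive and negative parts of $Y$.

**Lemma A.3.** *Let $u,s>0$. If $\xi\le u/2$, then $Y^+\ge\frac u2f(u)$. If $\xi\le s$, then $Y^-\le2s\min\{1,f(-s)\}$.*

*Proof.* For the first statement, assume $f(u)>0$, so that $m(\theta',P)\ge u$. Claim A.2 gives $m(\theta',P')>0$, hence $\pi_t=\pi$. It also gives $\Delta_z(\theta,P)\ge u/2$. Finally, $\rho_k(\theta)\ge\rho_k(\theta')-u$ for each $k$, so $R(\theta)\ge f(u)$.

For the second statement, assume $\pi_t=\pi$, so that $m(\theta',P')\ge0$. Claim A.2 gives $m(\theta',P)\ge-s$ and $\Delta_z(\theta,P)\ge-2s$. Moreover, $R(\theta)\le\prod_k(\rho_k(\theta')+s)=f(-s)$ and $R(\theta)\le1$. ∎

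**Lemma A.4.** *If the reward prior is log-concave, then $F_P(u)\le e^{\kappa(u'-u)}F_P(u')$ for all $u\le u'\le\gamma/4$.*

*Proof.* Fix $P$. The gaps are linear in $\theta'$, so $\{(\theta',u):m(\theta',P)\ge u\}$ is convex. Each factor $(\rho_k(\theta')-u)_+$ is the positive part of an affine function. Thus $f$ is jointly log-concave in $(\theta',u)$, and $F_P$ is log-concave by Theorem D.1.

The function $F_P$ is nonincreasing, so by (A.2) it is positive on $(-\infty,\gamma/2]$. Also $F_P(\gamma/4)\le1$. Hence the chord of $\ln F_P$ over $[\gamma/4,\gamma/2]$ has slope at least $-4L/\gamma=-\kappa$. By concavity, so does every chord to its left. ∎

For the two theorems, set $u=1/\kappa$ and $s=u/40$. Since $L\ge1$, we have $u\le\gamma/4$. Therefore
$$F_P(u)\ge e^{-L},\qquad F_P(-js)\le e^{1+j/40}F_P(u)\quad\text{for all }j\ge1.\tag{A.3}$$

### A.3 Proof of Theorem 3.1

We have $|Y|\le H$ and $0\le\frac u2f(u)\le1$. So Lemma A.3 implies, pointwise,
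$$Y\ \ge\ \tfrac u2f(u)-2s\,f(-s)-2H\cdot\mathbf 1\{\xi>s\}.$$
Multiply by $W(P)\in[0,1]$ and take expectations, conditioning first on $P$. Using (A.3) and $e^{41/40}<3$,
$$\mathbb E[WY]\ \ge\ \big(\tfrac u2-6s\big)\,\mathbb E[W F_P(u)]-2H\Pr[\xi>s]\ \ge\ \frac{qe^{-L}}{3\kappa}-2H\Pr[\xi>s].$$
The first term on the right equals $4H\eta$, so it remains to show $\Pr[\xi>s]\le2\eta$.

Let $\mathcal E$ be the event that $\mathcal F$ contains at least $n$ samples of each pair. On $\mathcal E$, let $\hat\theta_v,\hat P_v$ be the empirical estimates from the first $n$ samples of pair $v$. Put $\varepsilon=s/(4H^2)$. Apply Hoeffding's inequality to the tapes, with a union bound over sets of next states:
$$\Pr\big[\mathcal E,\ |\theta_v-\hat\theta_v|>\varepsilon\big]\le2e^{-2n\varepsilon^2},\qquad \Pr\big[\mathcal E,\ \mathrm{TV}(P_v,\hat P_v)>\varepsilon\big]\le2^Se^{-2n\varepsilon^2}.$$
The event $\mathcal E$ and the estimates are functions of $\mathcal F$. By Lemma A.1, the same bounds hold for $\theta'$ and $P'$.

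If $\mathcal E$ holds and none of these deviations occurs, then $\xi\le2H\cdot H\cdot2\varepsilon=s$, because $V^\circ$ takes values in $[0,H]$. Hence
$$\Pr[\xi>s]\le\Pr[\mathcal E^c]+2d\,(2+2^S)\,e^{-ns^2/(8H^4)}.\tag{A.4}$$
The first term is at most $\eta$. Since $H\le L$ and $1/\gamma\le e^L$, we have $\ln(1/\eta)=\ln(1/q)+O(L)$. So the second term is also at most $\eta$, by the choice of $n$. This proves (A.1). ∎

*Proof of Remark 3.4.* Take instead $u=\gamma/2$ and $s=\gamma e^{-L}/16$, and use the bound $Y^-\le2s$ from Lemma A.3. With (A.2), the same computation gives
$$\mathbb E[WY]\ge q\gamma e^{-L}/8-2H\Pr[\xi>s].$$
Inequality (A.4) holds for any $s$ and does not use log-concavity. It makes the right-hand side nonnegative for $n=e^{O(L)}(S+\ln(d/q))$. ∎

### A.4 Proof of Theorem 3.2

Regularity lets us bound the error conditionally on the mixed model.

**Lemma A.5.** *Under the assumptions of Theorem 3.2, almost surely $\Pr[\xi>js\mid\theta',P]\le100^{-j}$ for all integers $j\ge1$.*

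*Proof.* By Lemma A.1, we may regard $(\theta',P)$ as the fixed model that generates the data, and $(\theta,P')$ as the posterior sample. In particular, $V^\circ$ is fixed.

The posterior of a pair $v$ depends only on the portion of its tape that has been read, which has some length $N\ge n$. The probability that its posterior sample falls in a given set is thus at most the sum, over $N\ge n$, of the same probability for a sample based on exactly the first $N$ entries. Fix $v$ and $N$, and put $\varepsilon=js/(2H)$.

*Rewards.* Let $y=\theta'_v$, and let $\hat y$ be the mean of the first $N$ rewards. Hoeffding's inequality gives $\Pr[|\hat y-y|>\varepsilon/2]\le2e^{-N\varepsilon^2/2}$.

Suppose for a moment that the mean generating the data were drawn from the prior. Then the posterior sample and that mean would have the same joint law with the data. So the posterior sample would be more than $\varepsilon/2$ from $\hat y$ with probability at most $2e^{-N\varepsilon^2/2}$.

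Now every $y'\in(1-\frac1N)y+[0,\frac1N]$ satisfies $y'\ge(1-\frac1N)y$ and $1-y'\ge(1-\frac1N)(1-y)$. Each reward sequence is therefore at least $(1-\frac1N)^N\ge\frac14$ times as likely under $y'$ as under $y$. By regularity, it is at most $4N^B$ times as likely under $y$ as under the prior. Altogether,
$$\Pr[|\theta_v-y|>\varepsilon]\le10N^Be^{-N\varepsilon^2/2}.$$

*Transitions.* Known rows contribute no error. For a Dirichlet row, let $g=V^\circ/H$, which takes values in $[0,1]$. Consider in turn $P_v\cdot g$, its empirical estimate, its posterior mean, and $P'_v\cdot g$.

The middle difference is at most $BS/N\le\varepsilon/(3H)$, because $n\ge240BSH^2\kappa$. Each of the other two differences exceeds $\varepsilon/(3H)$ with probability at most $2e^{-2N\varepsilon^2/(9H^2)}$, by Hoeffding's inequality and Lemma D.2, respectively.

*Summation.* Put $c=s^2/(20H^4)$. The two cases together give
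$$\Pr[\xi>js\mid\theta',P]\le d\sum_{N\ge n}14N^Be^{-cNj^2}.$$
The choice of $n$ ensures that $N^B\le e^{cN/2}$ for all $N\ge n$, and that $(56d/c)\,e^{-cn/2}\le1/100$. So the right-hand side is at most $(56d/c)\,e^{-cnj^2/2}\le100^{-j}$. ∎

To prove the theorem, split according to the smallest $j\ge1$ with $\xi\le js$. Lemmas A.3 and A.5 give
$$\mathbb E[Y\mid\theta',P]\ \ge\ 0.99\cdot\tfrac u2\,f(u)-\sum_{j\ge1}100^{-(j-1)}\cdot2js\cdot f(-js).$$
Average over $\theta'$ and apply (A.3):
$$\mathbb E[Y\mid P]\ \ge\ u\,F_P(u)\Big(0.495-\frac1{20}\sum_{j\ge1}j\,100^{-(j-1)}e^{1+j/40}\Big).$$
The series is less than $3$, so $\mathbb E[Y\mid P]\ge0$. Multiplying by $W(P)$ and taking expectations proves (A.1). ∎

### A.5 Proof of Corollary 3.3

Let $\gamma=1/(8H)$ and fix a policy $\pi$. Consider the event that $\theta_v\in[1-2\gamma,1-\gamma]$ for all pairs chosen by $\pi$, and $\theta_v\in[\gamma,2\gamma]$ for all other pairs.

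On this event, for any $P$, a state at stage $h$ has value at least $(H-h+1)(1-2\gamma)$ under $\pi$. Any other action at this state has value at most $2\gamma+H-h$. So $m^\pi\ge1-4\gamma H=1/2\ge\gamma$.

A Beta density with parameters in $[1,b]$ is log-concave, and it is at least $r^{2b-2}$ on $[r,1-r]$. Hence (2) holds with $\delta=\gamma^{2bd}$. This gives $L=O(d\ln(8H))$ and $\kappa=O(dH\ln(8H))$, and (a) follows.

For (b), consider any interval of length $1/N$ in $[0,1]$. Its middle third has prior probability at least $(3N)^{-2b}\ge N^{-6b}$. So the prior is $6b$-regular. ∎

## Appendix B. Lower bounds (proof of Theorem 3.5)

**The construction.** The first stage has $k$ states, and the initial state is uniform among them. Each has $A$ actions, whose mean rewards are independent and uniform on $[0,1]$.

The second stage has two states. State $w_0$ has one action, with known mean $1/2$. State $w$ has two actions, with independent means $\theta_1,\theta_2$. At every first-stage state, action $1$ leads to $w_0$ or $w$ with equal probability, and all other actions lead to $w$.

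Let $D=kA$. We use two priors at $w$.

- *Type I:* $\theta_1$ is uniform on $[0,1]$, and $\theta_2$ is uniform on $[\frac12,1]$.
- *Type II:* $\theta_2=\frac12$, and $\theta_1$ is uniform on $\{\frac14,\ \frac12-2\varepsilon,\ \frac12+\varepsilon,\ \frac34\}$, where $\varepsilon=(7/8)^{D/2}$.

The Type I prior is $1$-regular. To check (2), fix a policy and impose the following requirements.

- In the first stage, chosen means lie in $[\frac{14}{16},\frac{15}{16}]$ and the others lie in $[\frac1{16},\frac2{16}]$.
- For Type I, the chosen mean at $w$ lies in $[\frac{14}{16},\frac{15}{16}]$ and the other lies in $[\frac8{16},\frac9{16}]$.
- For Type II, $\theta_1=\frac34$ if action $1$ is chosen at $w$, and $\theta_1=\frac14$ otherwise.

Then all gaps of unchosen actions are at least $1/4$. So (2) holds with $\gamma=1/16$ and $\delta=16^{-d}$.

**The deviation.** Let $\pi$ play action $1$ everywhere, and put $u=\theta'_1-\frac12$. Up to ties, which have probability zero, PSRL recommends $\pi$ exactly when two conditions hold. First, $\theta_1'>\theta_2'$, which implies $u\ge0$. Second, at each first-stage state, the sampled mean of action $1$ exceeds all the others by at least $u/2$. Given $u$, the second condition has probability
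$$\Big(\int_{u/2}^1(y-u/2)^{A-1}\,dy\Big)^k=A^{-k}(1-u/2)^D.$$

Switching to action $2$ at $w$ changes the value of $\pi$ by $(\theta_2-\theta_1)/2$. The warm start is non-adaptive, so the couples $(\theta_v,\theta'_v)$ are independent across pairs $v$. Thus Markov-BIC requires
$$G:=\mathbb E\big[\mathbf 1\{\theta_1'>\theta_2'\}\,(1-u/2)^D\,(\theta_1-\theta_2)\big]\ge0.$$
By Lemma A.1, $\mathbb E[\theta_v\mid\theta_v'=y]$ is the expected posterior mean after $n$ independent Bernoulli$(y)$ observations.

**Claim B.1.** *For Type I, $G<0$ whenever $1\le n\le(D/64)^2$.*

*Proof.* After $i$ successes, the posterior mean of $\theta_1$ is $(i+1)/(n+2)$. So for $u\ge0$,
$$\mathbb E[\theta_1-\tfrac12\mid\theta_1']=\frac{nu}{n+2}\le u.$$

Given any $\theta_2'\ge\frac12$, the second action has $i\ge n/2$ successes with probability at least $\frac12$. The posterior density of $y=\theta_2-\frac12$ on $[0,\frac12]$ is proportional to
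$$(1-4y^2)^{n/2}\Big(\frac{1+2y}{1-2y}\Big)^{i-n/2}.$$
For $i\ge n/2$ the second factor is nondecreasing, so it can only increase the mean. The posterior mean of $y$ is then at least
$$\frac{\int_0^{1/2}y(1-4y^2)^{n/2}dy}{\int_0^{1/2}(1-4y^2)^{n/2}dy}\ \ge\ \frac{1/(4(n+2))}{\sqrt{\pi/(8n)}}\ \ge\ \frac1{8\sqrt n}.$$
Since $y\ge0$ always, we get $\mathbb E[\theta_2-\frac12\mid\theta_2']\ge1/(16\sqrt n)$.

Given that $\pi$ is recommended, $u$ has density proportional to $u(1-u/2)^D$ on $[0,\frac12]$. Extending this density to $[0,2]$ increases its mean, to $4/(D+3)$. Therefore
$$\mathbb E[\theta_1-\theta_2\mid\pi_t=\pi]\le\frac4{D+3}-\frac1{16\sqrt n}<0.\qquad∎$$

**Claim B.2.** *For Type II and $D$ large enough, $G<0$ whenever $5D\le n\le1/(24\varepsilon)$.*

*Proof.* Take $D$ large enough that $\varepsilon\le0.01$ and $D\varepsilon\le1$. For any data, the likelihood ratio of $\frac12-2\varepsilon$ to $\frac12+\varepsilon$ is at least $(1-6\varepsilon)^n\ge\frac34$. So, given the data and the event $\theta_1\ne\frac34$, the mean of $\theta_1-\frac12$ is at most
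$$\varepsilon\cdot\frac{1-2\cdot\frac34}{1+\frac34}=-\frac{2\varepsilon}7.$$

Let $p_+$ and $p_*$ be the laws of the data under means $\frac12+\varepsilon$ and $\frac34$. Summing over data sequences,
$$\Pr\big[\theta_1=\tfrac34\ \big|\ \theta_1'=\tfrac12+\varepsilon\big]\le\sum\frac{p_+p_*}{p_++p_*}\le\sum\sqrt{p_+p_*}\le0.97^n\le(7/8)^D=\varepsilon^2.$$
It follows that
$$\mathbb E\big[\theta_1-\tfrac12\ \big|\ \theta_1'=\tfrac12+\varepsilon\big]\le-\tfrac{2\varepsilon}7(1-\varepsilon^2)+\tfrac{\varepsilon^2}4\le-\tfrac\varepsilon4.$$
Only the values $\theta_1'=\frac12+\varepsilon$ and $\theta_1'=\frac34$ contribute to $G$. Hence
$$4G\le-\tfrac\varepsilon4(1-\varepsilon/2)^D+\tfrac14(7/8)^D\le-\tfrac\varepsilon8+\tfrac{\varepsilon^2}4<0.\qquad∎$$

Part (a) of the theorem is Claim B.1 with $k=S$.

For part (b), take the disjoint union of one copy of each type, with $k=S/2$ and a uniform initial state. The policy recommended in one copy is independent of everything in the other, so a violation in either copy is a violation in the union. For large $D$ we have $(D/64)^2\ge5D$. The two claims then cover all $1\le n\le1/(24\varepsilon)=\frac1{24}(8/7)^{SA/4}$. ∎

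## Appendix C. Initial exploration (proof of Theorem 4.1)

Let $\Gamma=(\operatorname{supp}P_z)_z$ be the *support graph* of $P$. It takes finitely many values, and we consider only those of positive prior probability. A *chart* is a set of pairs, together with a set of successor states for each of them.

**Parameters.** By reachability, for each graph $g$ and pair $z$ there is a policy $\pi_{g,z}$ that plays $z$ with positive probability whenever $\Gamma=g$. Define
$$\beta=\min_{g,z}\ \mathbb E[\theta_z]\cdot\mathbb E\big[\mathbf 1\{\Gamma=g\}\Pr[\pi_{g,z}\text{ plays }z\mid P]\big]>0.$$
Choose $n_1\ge n$ such that the posterior mean of each $\theta_z$ after $n_1$ zero rewards is at most $\beta/(2H)$. This is possible because $0$ lies in the support of each prior.

Let $\zeta>0$ be the probability that the first $n_1$ rewards on every tape are zero. Put $p=\min\{\eta,\ \beta\zeta/(8H)\}$. The phase length $N$ is chosen below.

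**The algorithm.** Let $c_0$ be the empty chart. For $k=1,\dots,d$, run a phase of $N$ episodes as follows.

1. Call the phase *poor* if, when it starts, each pair in $c_{k-1}$ has been sampled at least $n_1$ times and its first $n_1$ rewards were all zero.
2. *Flag* each episode independently with probability $p$. The *signal* of an episode is $c_{k-1}$ if the phase is poor or the episode is flagged, and is blank otherwise.
3. On signal $\omega$, recommend a strategy $\sigma_k(\omega)$ that maximizes $\mathbb E[U(\sigma)\mathbf 1\{\text{signal}=\omega\}]$.
4. At the end of the phase, form $c_k$ by adding to $c_{k-1}$ all pairs and transitions seen in its flagged episodes.

The joint law of the model and the signal is the same in all episodes of a phase, so a single map $\sigma_k$ serves them all. Summing the optimality condition of step 3 over the signals that lead to a given recommendation yields (1). So the algorithm is BIC.

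**The success event.** Call the run *successful* if, in each phase $k$, every complete trajectory that has positive probability under $\sigma_k(c_{k-1})$ occurs in at least $n_1$ flagged episodes.

Let $J$ be the number of complete trajectories, and let $\lambda(\theta,P)>0$ be the smallest positive likelihood of any of them. The run fails with probability at most
$$dJ\cdot\mathbb E\big[\Pr[\mathrm{Bin}(N,p\lambda)<n_1\mid\theta,P]\big].$$
This bound does not depend on the maps $\sigma_k$, and it tends to $0$ as $N\to\infty$ by dominated convergence. Fix $N$ so that it is at most $p$, and let $T_0=dN$.

**Ideal charts.** Let $c_0^*$ be empty. Form $c_k^*$ from $c^*_{k-1}$ by adding every pair that $\sigma_k(c_{k-1}^*)$ plays with positive probability, together with its full support.

Since $\theta\in(0,1)^d$, whether a trajectory has positive probability does not depend on $\theta$. Hence *each $c_k^*$ is a function of $\Gamma$ alone*. In a successful run, $c_k=c_k^*$ for all $k$, and each pair in $c_k$ has at least $n_1$ samples by the end of phase $k$. It remains to show that the ideal charts grow.

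**Claim C.1.** *Almost surely, if $c^*_{k-1}$ misses some pair, then $c_k^*$ contains a pair that $c_{k-1}^*$ does not.*

*Proof.* Suppose the claim fails for a graph $g$. Let $c=c^*_{k-1}(g)$ and $\sigma=\sigma_k(c)$, and let $z$ be a pair missing from $c$. Under $g$, strategy $\sigma$ plays only pairs in $c$. The chart $c$ specifies the supports of these pairs, so the same is true under every graph with $c_{k-1}^*=c$.

Let $Z$ be the event that the first $n_1$ rewards on the tape of each pair in $c$ are zero, and let $\Omega=Z\cap\{c_{k-1}^*=c\}$. The event $Z$ is independent of $(P,\theta_z)$, and $\Pr[Z]\ge\zeta$. Conditional on $\Omega$, the transitions $P$ and the individual mean rewards remain mutually independent.

Write $U(\sigma)=\sum_\tau R_\tau W_\tau\,\theta_{(x(\tau),\sigma(\tau))}$, summing over prefixes consistent with $\sigma$. The weights $R_\tau W_\tau$ sum to $H$, and each weight involves only stages before that of the mean it multiplies. On $\Omega$, only means of pairs in $c$ receive positive weight, and each has conditional expectation at most $\beta/(2H)$. Therefore
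$$\mathbb E[U(\sigma)\mathbf 1_\Omega]\le\tfrac\beta2\Pr[Z].$$
On the other hand, counting only the reward at $z$ on the event $\Gamma=g$ gives
$$\mathbb E[U(\pi_{g,z})\mathbf 1_\Omega]\ge\beta\Pr[Z].$$

Fix an episode of phase $k$. If the run is successful and the episode is not flagged, then its signal equals $c$ exactly when $\Omega$ holds. So these two events differ with probability at most $2p$, and
$$\mathbb E\big[(U(\pi_{g,z})-U(\sigma))\,\mathbf 1\{\text{signal}=c\}\big]\ge\tfrac12\beta\zeta-2pH>0.$$
This contradicts the choice of $\sigma$ in step 3. ∎

By the claim, $c_d^*$ contains all $d$ pairs. So a successful run samples each pair at least $n_1\ge n$ times, and the run is successful with probability at least $1-p\ge1-\eta$. ∎

## Appendix D. Tools from prior work

**Theorem D.1** (Prékopa, 1973). *If $\varphi:\mathbb R^k\times\mathbb R\to[0,\infty)$ is log-concave, then so is $u\mapsto\int\varphi(y,u)\,dy$.*

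We apply this to the product of $f$ and the prior density, on the affine subspace that carries the prior.

**Lemma D.2** (cf. Elder, 2016). *Let $Q$ be a Dirichlet random vector whose parameters sum to $\alpha$, and let $g$ be a fixed vector with entries in $[0,1]$. Then $\Pr[|Q\cdot g-\mathbb E[Q\cdot g]|>r]\le2e^{-2\alpha r^2}$ for all $r>0$.*

*Proof.* Draw i.i.d. samples from $Q$. The successive posterior means of $Q\cdot g$ form a martingale that converges to $Q\cdot g$. Given the past, its $i$-th increment lies in an interval of length $1/(\alpha+i)$. Since $\sum_{i\ge1}(\alpha+i)^{-2}\le1/\alpha$, the Azuma-Hoeffding inequality gives the bound. ∎

**Theorem D.3** (Osband et al., 2013). *Consider any prior over episodic MDPs with $S'$ states in total, $A$ actions, horizon $H$ and rewards in $[0,1]$. The Bayesian regret of PSRL over $T'$ steps is $O\big(HS'\sqrt{AT'\ln(S'AT')}\big)$.*

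Corollary 4.2 uses this with $S'\le SH+1$ and $T'=HT$.
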